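# Removing Permutation Symmetry from Deep Weight Spaces by Widening

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden neurons of an MLP can be reordered without changing its function, and no continuous rule selects one ordering. We ask whether this ambiguity can be removed by passing to a wider network. A *normal form* is a continuous, permutation-invariant map that sends each MLP to an MLP of the same depth computing exactly the same function. We show that normal forms exist for every activation, and we determine their cost. Consider tanh or sigmoid networks with input dimension $d_0$, hidden width $n=2^r$ and no repeated neurons. If $m\le2$ or $n/2$ divides $d_0$, the least possible width of the $m$-th layer is exactly
$$n+(n-1)\big(d_0+(m-1)n\big).$$
For every constant hidden width, the optimum has the order of the number of weights in *all* of the first $m$ layers. The lower bound also constrains invariant weight-space autoencoders and distillation by gradient descent.

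## 1. Introduction

A model that takes a neural network as input must cope with the arbitrary order of its hidden neurons. Navon et al. (2023) compared two remedies. Their Deep Weight-Space Networks (DWSNets) build the symmetry into the model. Their alignment baseline reorders the neurons of each input and then applies an ordinary MLP. Choosing an order is necessarily discontinuous, as it is for point clouds (Dym et al., 2024).

Weight spaces offer a freedom that point clouds lack. In the function-space tasks of Navon et al., the input matters only through the function it represents. Preprocessing may therefore leave the orbit of the input, and even its architecture. This suggests the question: *How much wider must a network become in order to forget the order of its neurons, continuously and without changing its function?*

**Our approach.** We treat the neurons of the wide network as fixed slots that hold copies of the original neurons. A slot with zero outgoing weights can move freely and then take over from another slot. Obstruction theory bounds the number of spare slots required.

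For the lower bound, we first show that a wide tanh network must contain every neuron of the network it represents. We then construct a closed manifold of networks on which too few slots cannot follow the neurons. The incoming weights of each layer are indexed by the unordered neurons of the preceding layer, so this manifold is a twisted tower. Our main calculation shows that the obstruction passes through the whole tower without loss.

**Contributions.** This paper (1) constructs normal forms for all architectures and activations; (2) proves lower bounds that grow with depth and are exactly tight in the cases above; (3) extends the construction to networks with repeated neurons; and (4) derives overparameterization bounds for continuous learning procedures.

## 2. Previous Work

Dym et al. (2024) ruled out continuous canonicalization of point clouds and introduced weighted frames. A weighted frame is a continuously varying measure whose individual atoms may jump, so it does not give a continuously varying weight vector. Dayan et al. (2026a) canonicalize MLPs by sorting biases. This is continuous on the disconnected set where the biases in each layer are distinct. Dayan et al. (2026b) show that optimal compression can be discontinuous. Boufalis et al. (2025) train an invariant autoencoder to output a canonical, functionally equivalent network. We know of no earlier bound on the width that such an output needs.

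For the first hidden layer, our obstruction is the classical one behind the Schwarz genus of configuration spaces. That genus was recently determined by Baris (2026), following Vassiliev and Karasev. Our new topological content concerns the later layers. We use the configuration manifolds of Hung (1990) in the fibrewise form of Karasev (2010), who also studied their pushforward classes. We evaluate these classes on the permutation bundle and iterate the result.

Splitting a neuron into copies is a familiar operation (Chen et al., 2016). Identifiability of tanh networks is due to Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021); we include a short proof of the version we need. DeVore et al. (1989) used the Borsuk–Ulam theorem to bound the number of parameters in continuous approximation schemes. Such dimension counts do not exclude an output of the same size as the input.

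## 3. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\Omega=[-1,1]^{d_0}$. Functions on $\Omega$ carry the uniform norm. Cohomology has coefficients in $\mathbb F_2$.

**MultiLayer Perceptrons.** Fix positive dimensions $d_0,\dots,d_M$ with $M\ge2$, and an activation $\sigma$. The weights $v=[W_m,b_m]_{m\in[M]}$ define
$$z_1=W_1x+b_1,\qquad z_{m+1}=W_{m+1}\sigma(z_m)+b_{m+1},\qquad f_v=z_M.$$
The weight space is $\mathcal V$. The group $G=S_{d_1}\times\dots\times S_{d_{M-1}}$ acts on it by permuting hidden neurons, and this action preserves $f_v$. We set
$$p_m=\sum_{\ell\le m}d_\ell(d_{\ell-1}+1),\qquad \delta_m=\sum_{\ell\le m}d_{\ell-1}(d_\ell-1),\qquad p=p_M=\dim\mathcal V.$$

**Slot assignments.** Let $\Delta(d,N)$ be the space of nonnegative $d\times N$ matrices whose rows sum to one and whose columns have at most one nonzero entry. Row $i$ distributes neuron $i$ among $N$ slots. For $N\ge d$, this deleted product of a simplex is a cell complex of dimension $N-d$, and it is $(N-d-1)$-connected (Bárány et al., 1981). Permuting rows gives a free action of $S_d$ on its cells.

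## 4. Normal Forms of Neural Networks

Let $\mathcal V_N$ be the weight space with the same depth, input dimension and output dimension as $\mathcal V$, and with hidden widths $N=(N_1,\dots,N_{M-1})$.

**Definition 4.1.** A *normal form* on a $G$-invariant set $K\subseteq\mathcal V$ is a continuous $G$-invariant map $C:K\to\mathcal V_N$ such that $f_{C(v)}=f_v$ for all $v\in K$. An *$\varepsilon$-normal form* requires only $\|f_{C(v)}-f_v\|\le\varepsilon$ on $\Omega$.

Call $v$ *regular* if the rows of $[W_m\,|\,b_m]$ are pairwise distinct in every hidden layer. The set $\mathcal V_{\rm reg}$ of regular weights is the complement of finitely many subspaces of codimension at least two. In particular, it is connected.

As an example, take $d_0=1$ and two hidden neurons whose pairs $(w,b)$ are antipodal points on a circle. A half turn exchanges the neurons. Two slots following them would also be exchanged, which violates invariance. With a third slot, the neurons can be handed over one at a time, and every slot can return to its starting point.

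## 5. A Characterization of the Optimal Widths

### 5.1 Overview and Main Results

**Theorem 5.1 (Upper bound).** There is a normal form on $\mathcal V_{\rm reg}$ with $N_m=d_m+\delta_m$ for every hidden layer $m$. The same map works for every activation, and $\|C(v)\|_\infty\le\|v\|_\infty$.

**Theorem 5.2 (Lower bound).** Let $\sigma$ be tanh or the logistic sigmoid. Fix a hidden layer $m$ and a power of two $n$ with $2\le n\le\min(d_1,\dots,d_m)$. Put $k=d_0$ if $m\le2$. Otherwise, let $k$ be the largest multiple of $n/2$ that is at most $d_0$.

Every neighbourhood of $0$ contains a compact invariant set $K\subset\mathcal V_{\rm reg}$ with the following property. Suppose that
$$N_m<d_m+(n-1)\big(k+(m-1)n\big),\tag{1}$$
the other widths being arbitrary. Then for every $R>0$ there is $\varepsilon>0$ such that no $\varepsilon$-normal form on $K$ has all its entries bounded by $R$. In particular, there is no normal form on $K$.

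Let $N_m^*$ be the least width of layer $m$ among normal forms on $\mathcal V_{\rm reg}$.

**Corollary 5.3 (Optimal widths).** Let $\sigma$ be as in Theorem 5.2, and let all hidden widths equal $d\ge2$. Let $w_m=d(d_0+(m-1)d)$ be the number of entries of $W_1,\dots,W_m$.

1. If $d$ is a power of two, and either $m\le2$ or $d/2$ divides $d_0$, then $N_m^*=d+(d-1)(d_0+(m-1)d)$.
2. For every power of two $d$, this formula exceeds $N_m^*$ by less than $d^2/2$, at any depth.
3. For every $d$, we have $w_m/8\le N_m^*-d\le w_m$.

For instance, a network of width two needs exactly $d_0+2m$ slots in layer $m$, although a neuron beyond the first layer has only three incoming parameters. The proofs are in Appendices A–D.

### 5.2 Extension to Non-Regular Weights

When two neurons coincide, no equivariant slot assignment exists. One way around this is to use subnetworks that cancel each other.

**Theorem 5.4.** There is a normal form on all of $\mathcal V$ with $N_m=2p^2d_m$. The same map works for every activation.

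If an arbitrarily small error is allowed, almost no additional width is needed.

**Theorem 5.5.** Let $\sigma$ be continuous. For all $R,\varepsilon>0$, there is an $\varepsilon$-normal form on $[-R,R]^p$ with $N_m=d_m+p_m$ and with entries bounded by $R\max_\ell d_\ell$.

The widths and the bound on the entries do not depend on $\varepsilon$. Theorem 5.2 therefore shows that these widths are optimal up to a factor $1+O(1/d)$ for $m\ge2$ in case 1 of Corollary 5.3. Both proofs are in Appendix E.

## 6. Expressive Power

Any invariant model that outputs a network is subject to Theorem 5.2. This includes an invariant DWSNet followed by a continuous decoder. If (1) holds and the outputs are bounded by $R$, enlarging the model cannot bring its worst-case reconstruction error below $\varepsilon$. The same conclusion applies to training.

**Corollary 6.1 (Continuous learners need overparameterization).** Assume the setting of Theorem 5.2, including (1). Let $T$ be any continuous map from the teacher functions $\{f_v|_\Omega:v\in K\}$ to student weights in $\mathcal V_N$ bounded by $R$. Then $\|f_{T(f_v)}-f_v\|>\varepsilon$ for some $v\in K$, where $\varepsilon>0$ does not depend on $T$.

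*Proof.* The map $v\mapsto T(f_v)$ is continuous and invariant. ∎

An example of such a map is any fixed number of projected gradient steps on the squared loss, with fixed initialization, step sizes and batches. Thus uniform convergence over teachers of width $d$ requires a student whose $m$-th layer has width of order at least $d\,d_0+(m-1)d^2$.

## 7. Examples

The table gives the optimal widths for the layer dimensions used by Navon et al., with tanh activations.

| Dimensions | Optimal hidden widths |
|---|---|
| $1,32,32,1$ | $63,\ 1055$ |
| $2,32,32,1$ | $94,\ 1086$ |
| $3072,64,64,64,64,10$ | $193600,\ 197632,\ 201664,\ 205696$ |
| $784,128,128,128,10$ | $99696,\ 115952$, and between $130176$ and $132208$ |

## 8. Conclusion and Future Work

Widening removes the permutation symmetry of an MLP continuously and exactly. For tanh networks of constant width, its price in each layer is of the order of one neuron per weight up to that layer.

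**Limitations.** The constructions are existence proofs, and we give no efficient algorithm. The lower bound is a worst-case statement with a non-explicit $\varepsilon$. We prove it only for tanh and the sigmoid, and hence for rules that must work for all activations.

**Future work.** The optimal widths for ReLU and sine networks remain open. So do the exact values outside case 1 of Corollary 5.3, and the optimal widths of exact normal forms on all of $\mathcal V$.

## A. Proof of Theorem 5.1

**Equivariant assignments.** Let $\tilde X_m$ be the space of the first $m$ layers of regular networks. The group $G_m=S_{d_1}\times\dots\times S_{d_m}$ acts freely on it, by induction on $m$. Put $X_m=\tilde X_m/G_m$, and let $X_0$ be a point.

The projection $X_m\to X_{m-1}$ is a fibre bundle. Its fibre is the space of unordered configurations of $d_m$ distinct points in $\mathbb R^{d_{m-1}+1}$. This fibre has the homotopy type of a finite complex of dimension $d_{m-1}(d_m-1)$ (Blagojević and Ziegler, 2014, Theorem 3.13).

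If a base and a fibre $F$ have finite cell models of dimensions $a$ and $b$, then the total space has one of dimension at most $a+b$. Indeed, pull the bundle back to the model of the base. It is then built by attaching $D^i\times F$ along $S^{i-1}\times F$, and the attaching maps can be made cellular. Hence $X_m$ has a model of dimension at most $\delta_m$.

The bundle $\tilde X_m\times_{G_m}\Delta(d_m,N_m)\to X_m$ has a $(\delta_m-1)$-connected fibre, so it has a section. This section is a continuous map $\hat B_m:\mathcal V_{\rm reg}\to\Delta(d_m,N_m)$. Permutations of layer $m$ permute its rows, and permutations of the other layers leave it unchanged.

**The wide network.** Suppress the index $m$. Put $A_{si}=\min(1,2N\hat B_{is})$, and obtain $B$ by normalizing the rows of $(\hat B_{is}-\frac1{2N})_+$ to sum to one. These rows are nonzero, since each row of $\hat B$ has an entry of at least $1/N$. If $B_{is}>0$, then row $s$ of $A$ is the $i$-th unit vector. Consequently $B\sigma(Az)=\sigma(z)$ for every $z$ and every $\sigma$.

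With $B_0=I$ and $A_M=I$, define $C(v)$ by
$$W_m'=A_mW_mB_{m-1},\qquad b_m'=A_mb_m.\tag{2}$$
These expressions are continuous, and the permutation matrices cancel in them. Induction gives $z_m'=A_mz_m$, so $f_{C(v)}=f_v$. Every entry of $C(v)$ is an entry of $v$ multiplied by a number in $[0,1]$. ∎

## B. Neurons of Wide Representations

We use Theorem 3 of Ax (1971) in the following form. If $y_1,\dots,y_q$ are real-analytic functions on $\mathbb R^{d_0}$ that are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge q+\operatorname{rank}(\partial y_j/\partial x_i).$$
Let $Z_1$ be the space of affine functions, and put $Z_{m+1}=\operatorname{span}\{1,\tanh z:z\in Z_m\}$.

**Lemma B.1.** If $z_1,\dots,z_k\in Z_m$ are nonconstant and distinct up to sign, then $1,\tanh z_1,\dots,\tanh z_k$ are linearly independent.

*Proof.* Define the fields $K_0=\mathbb R(x)$ and $K_m=K_{m-1}(e^z:z\in Z_m)$, so that $Z_m\subset K_{m-1}$. We prove by induction on $m$ that, for real $a_i$,
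$$\textstyle\sum_ia_i\tanh z_i\in K_{m-1}\quad\text{implies}\quad a=0.$$
This statement gives both the lemma and $Z_{m+1}\cap K_{m-1}=\mathbb R$.

Choose a basis $y_1,\dots,y_q\in Z_m$ of the group generated by the $2z_i$ modulo constants. Write $2z_i=\langle\alpha_i,y\rangle+c_i$ with $\alpha_i\in\mathbb Z^q\setminus\{0\}$. We claim that the $e^{y_l}$ are algebraically independent over $K_{m-1}$. For $m=1$, this is the linear independence of distinct exponentials over the polynomials.

For $m\ge2$, suppose there is a relation. Choose a finite set $S\subset Z_1\cup\dots\cup Z_{m-1}$, containing the coordinates of $x$, such that $\mathbb R(x,e^S)$ contains $S$, the $y_l$ and the coefficients of the relation. This is possible because $Z_\ell\subset K_{\ell-1}$. Let $w_1,\dots,w_h$ be integer combinations of $S$ that form a basis of the group it generates modulo constants.

By induction $Z_m\cap K_{m-2}=\mathbb R$, so $(w,y)$ is independent modulo constants. Its Jacobian has rank $d_0$. By Ax's theorem, the field $\mathbb R(x,e^w,e^y)$, which contains $w$ and $y$, has transcendence degree at least $d_0+h+q$. Its $d_0+h+q$ generators are therefore algebraically independent. This contradicts the relation and proves the claim.

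An identity $\sum_i a_i\tanh z_i=\kappa\in K_{m-1}$ is thus an identity of rational functions in the indeterminates $e^{y_l}$. Setting them all to $1$ shows that $\kappa$ is real. Substituting $e^{y_l}=e^{2\gamma_lt}$ with rationally independent $\gamma_l$ gives
$$\textstyle\sum_ia_i\tanh(\beta_it+c_i/2)=\kappa,$$
where $\beta_i\ne0$ and the pairs $(\beta_i,c_i)$ are distinct up to sign. Change signs so that all $\beta_i>0$. If $a\ne0$, take a term with $a_i\ne0$ and largest $\beta_i$. Its pole at $t=(\pi\sqrt{-1}-c_i)/(2\beta_i)$ is shared by no other nonzero term, a contradiction. ∎

**Lemma B.2.** Let $v$ be a regular tanh network whose weight matrices have positive entries. Then the functions $z_{m,i}^2$ in each hidden layer are pairwise distinct. If a tanh network $v'$ of the same depth satisfies $f_{v'}=f_v$ on $\Omega$, then every hidden $z_{m,i}$ equals $\pm z'_{m,s}$ for some $s$.

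*Proof.* By Lemma B.1 and induction on $m$, the $z_{m,i}$ are nonconstant and distinct up to sign: their coefficient rows are distinct and their weights are positive. Analyticity then shows that their squares are distinct.

For the second claim, use downward induction, starting from $z_M=z'_M$. Expand both sides of an equality $z_{m+1,1}=\pm z'_{m+1,s}$. Every $\tanh z_{m,i}$ has a nonzero coefficient on the left. By Lemma B.1, it must occur up to sign on the right. ∎

## C. A Tower of Configuration Manifolds

### C.1 External Squares

For a complex $Y$ of finite type, let $DY=(S^\infty\times Y\times Y)/\mathbb Z_2$, and let $c\in H^1(DY)$ be the class of its double cover. We use three standard properties of the external square $P:H^i(Y)\to H^{2i}(DY)$ (see Quillen, 1971; Karasev, 2010, §6; Blagojević et al., 2020).

- **(P1)** $P$ is natural, multiplicative, and additive modulo transfers from the double cover. The transfers and the classes $c^aP(\beta)$ span $H^*(DY)$.
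- **(P2)** On the diagonal $\mathbb RP^\infty\times Y$, transfers restrict to zero, and $P$ restricts to a ring homomorphism. It sends each degree-one class $t$ to $t(t+c)$.
- **(P3)** $P$ takes the Thom and Euler classes of a bundle $\eta$ to those of $D\eta$. Consequently, with a finite sphere in place of $S^\infty$, it commutes with pushforward along smooth maps of closed manifolds.

Let $\Gamma_0=1$ and $\Gamma_r=\Gamma_{r-1}\wr\mathbb Z_2\le S_{2^r}$, so that $B\Gamma_r=DB\Gamma_{r-1}$. Let $\rho$ be the permutation representation of $\Gamma_r$, and let $e\in H^{2^r-1}(\Gamma_r)$ be the Euler class of its sum-zero part. Define $c_1=c$ and $c_{i+1}=P(c_i)$, where the $c_i$ on the right belongs to $\Gamma_{r-1}$. We write $c^a=c_1^{a_1}\cdots c_r^{a_r}$ for a multi-index $a$.

The sum-zero representation of $\Gamma_r$ is the sum of a sign line and $D$ of the sum-zero representation of $\Gamma_{r-1}$. Hence (P3) gives $e=c_1\cdots c_r$.

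Let $E_r=\mathbb Z_2\times E_{r-1}\le\Gamma_r$ be the diagonal subgroup, with $E_0=1$. It acts simply transitively on $[2^r]$. So the Stiefel–Whitney roots of $\rho|_{E_r}$ are all the elements of $U=H^1(E_r)$, and $e$ restricts to the product $e(U)$ of the nonzero ones.

### C.2 Integration over Configurations

Let $\xi$ be a Euclidean bundle of rank $h\ge1$ over a closed manifold $B$. Put $\tilde Q_0=B$ and
$$\tilde Q_r(\xi)=S(\xi)\times_B\tilde Q_{r-1}(\xi)\times_B\tilde Q_{r-1}(\xi).$$
The group $\Gamma_r$ acts freely, with the outer involution acting by $(u,q,q')\mapsto(-u,q',q)$.

A point of $\tilde Q_0$ represents the origin of a fibre of $\xi$. Recursively, $(u,q,q')$ represents the list $(u+q/3,\,-u+q'/3)$. This list consists of $2^r$ distinct vectors of norm less than $3/2$, and $\Gamma_r$ acts by permuting them.

The quotient $\pi:Q_r(\xi)\to B$ has closed fibres of dimension $(h-1)(2^r-1)$. We pull classes of $\Gamma_r$ back to $Q_r(\xi)$ without changing notation.

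For a multi-index $a=(a_1,a')$ and a list $t=(t_1,\dots,t_h)$, define symmetric polynomials over $\mathbb F_2$ by $J_\emptyset=1$ and
$$J_a(t)=\operatorname{CT}\Big[c^{a_1}\,J_{a'}\big(t_1(t_1+c),\dots,t_h(t_h+c)\big)\prod_b(1+t_b/c)^{-1}\Big].$$
Here CT is the constant term of the expansion in $1/c$. Note that $J_{(0,\dots,0)}=1$.

**Lemma C.1.** (a) If $t$ lists the Stiefel–Whitney roots of $\xi$, then $\pi_*(e^{h-1}c^a)=J_a(t)$. (b) If $\alpha\in H^*(\Gamma_r)$ restricts to zero on $E_r$, then $\pi_*\alpha=0$.

*Proof.* An embedding of $\xi$ in a trivial bundle gives an odd map from $S(\xi)$ to a sphere. Using this map, $Q_r\to\mathbb P(\xi)$ is the pullback of $DQ_{r-1}\to DB$ along a map that factors through the diagonal. By (P3) and base change, the pushforward of $c^jP(\beta)$ to $\mathbb P(\xi)$ is
$$c^j\,P(\pi_*\beta)\big|_{\mathbb P(\xi)}.\tag{3}$$
The projective bundle formula says that $c^{h-1}g(c)$ pushes forward to $\operatorname{CT}[g(c)\prod_b(1+t_b/c)^{-1}]$ on $B$. Part (a) now follows by induction from (3), (P2) and the splitting principle.

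For (b), put $I_0=0$. Let $I_r$ be spanned by the transfers and the classes $c^jP(\beta)$ with $\beta\in I_{r-1}$. By (P1) and induction,
$$H^*(\Gamma_r)=\mathbb F_2[c_1,\dots,c_r]+I_r.$$
By (P2) and induction, restriction to $E_r$ kills $I_r$. It also sends $c_1,\dots,c_r$ to algebraically independent elements, because $c$ and the $t(t+c)$, for $t$ in a basis of $H^1(E_{r-1})$, are algebraically independent. So the kernel of restriction is exactly $I_r$.

It remains to show that $\pi_*I_r=0$. For the classes $c^jP(\beta)$, this follows from (3) by induction. The pushforward of a transfer is the integral, over $S(\xi)\times_BQ_{r-1}\times_BQ_{r-1}$, of a class pulled back from the last two factors. Integrating first over the sphere gives zero. For $h=1$, this uses $2=0$. ∎

**Lemma C.2.** For all $r,j\ge0$ there is a multi-index $a(r,j)$ of length $r$ with the following property. If $U$ is an $r$-dimensional $\mathbb F_2$-subspace of a field of characteristic two, then $J_{a(r,j)}(U)=e(U)^j$. If $r\ge1$ and $2^{r-1}$ divides $j$, then $a(r,j)=(j,\dots,j)$.

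Here $U$ is read as the list of all its elements, and $e(U)$ is the product of the nonzero ones.

*Proof.* The case $r=0$ is trivial. Let $n=2^r\ge2$. By induction on the length of $a$, doubling a list gives $J_{2a}(t,t)=J_a(t)^2$. For every $\mu\in U$ we have $\prod_{\nu\in U\setminus\{\mu\}}(\mu+\nu)=e(U)$. Partial fractions therefore give, for any polynomial $g$,
$$\operatorname{CT}\Big[g(c)\prod_{\mu\in U}(1+\mu/c)^{-1}\Big]=\frac1{e(U)}\sum_{\mu\ne0}\mu^{n-1}g(\mu).$$
Taking $g=1$ yields $\sum_\mu\mu^{n-1}=e(U)$. Squaring yields $\sum_\mu\mu^{2(n-1)}=e(U)^2$.

For $\mu\in U\setminus\{0\}$, the additive map $t\mapsto t(t+\mu)$ is two-to-one from $U$ onto a subspace $U_\mu$ of dimension $r-1$. Moreover, $e(U_\mu)=e(U)/\mu$. Write $j=2i+\epsilon$ with $\epsilon\in\{0,1\}$, and set
$$a(r,j)=\big(2i+\epsilon(n-1),\ 2a(r-1,i)\big).$$
By induction,
$$J_{a(r,j)}(U)=\frac1{e(U)}\sum_{\mu\ne0}\mu^{n-1}\mu^{2i+\epsilon(n-1)}\Big(\frac{e(U)}\mu\Big)^{2i}=e(U)^{2i-1}\sum_{\mu\ne0}\mu^{(1+\epsilon)(n-1)}=e(U)^j.$$
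The last assertion follows from the recursion for $a(r,j)$. ∎

### C.3 The Tower

Let $n=2^r$, $k$ and $m$ be as in Theorem 5.2, and write $\Gamma=\Gamma_r$. Define
$$Y_1=Q_r(\mathbb R^{k+1})\ \text{ over a point},\qquad Y_{\ell+1}=Q_r(\rho\oplus\mathbb R)\ \text{ over }Y_\ell.$$
The bundle $\rho$ over $Y_\ell$ is associated with the $\Gamma$-cover $\tilde Q_r\to Q_r$ of the last stage. It will carry the incoming weights of the next layer, and the summand $\mathbb R$ will carry the bias. With $k_\ell=k+(\ell-1)n$, the space $Y_\ell$ is a closed manifold of dimension $(n-1)k_\ell$.

**Proposition C.3.** The classifying map $Y_m\to B\Gamma$ of the last cover is nonzero on cohomology in degree $(n-1)k_m$.

*Proof.* Lemma C.1(a) gives $\langle e^k,[Y_1]\rangle=1$. Suppose that $\langle e^j,[Y_\ell]\rangle=1$ for $j=k_\ell$, and put $a=a(r,j)$. Since $\rho\oplus\mathbb R$ has rank $n+1$, the same lemma gives
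$$\langle e^nc^a,[Y_{\ell+1}]\rangle=\langle\theta,[Y_\ell]\rangle,$$
where $\theta\in H^*(\Gamma)$ is $J_a$ evaluated on the roots of $\rho\oplus\mathbb R$.

Appending a zero to a list does not change $J_a$. So, by Lemma C.2, $\theta$ and $e^j$ have the same restriction $e(U)^j$ to $E_r$. Lemma C.1(b), applied to the last stage of $Y_\ell$, gives $\langle\theta,[Y_\ell]\rangle=\langle e^j,[Y_\ell]\rangle=1$.

This proves the cases $m\le2$. If $n/2$ divides $k$, it divides every $k_\ell$. Then $e^nc^a=e^{k_{\ell+1}}$, and the induction continues to every depth. ∎

## D. Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* The logistic sigmoid equals $(1+\tanh(z/2))/2$. An invertible linear change of parameters therefore converts sigmoid networks to tanh networks. This change commutes with $G$ and preserves regularity, so we may assume $\sigma=\tanh$.

**The family of networks.** By construction, $Y_m=\tilde Y/\Gamma^m$ for a product of spheres $\tilde Y$. A point $y\in\tilde Y$ gives $m$ lists of $n$ distinct vectors. The first list lies in $\mathbb R^{k+1}$ and the others lie in $\mathbb R^{n+1}$. The $\ell$-th copy of $\Gamma$ permutes the vectors of list $\ell$ and the first $n$ coordinates of the vectors of list $\ell+1$.

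Define $v(y)$ as follows. For $\ell\le m$ and $i\le n$, row $i$ of $[W_\ell\,|\,b_\ell]$ is $(2,\dots,2)$ plus the $i$-th vector of list $\ell$. The last coordinate of that vector is added to the bias, and the others are added to the first weight columns. Every remaining row, in any layer, has all weights equal to $2$ and bias $4+i$, where $i$ is its index.

The network $v(y)$ is regular and has positive entries. The map $y\mapsto v(y)$ is equivariant for the subgroup $\Gamma^m\le G$ that acts on the first $n$ neurons of layers $1,\dots,m$. Multiply the family by a small positive constant, and put $K=G\cdot v(\tilde Y)$.

**Recovering an assignment.** Let $q_i(y)$ be the square of the pre-activation $z_{m,i}$ of $v(y)$. Define $q'_s(v')$ in the same way for $v'\in\mathcal V_N$. By Lemma B.2 and compactness, there is $\gamma>0$ such that $\|q_i(y)-q_j(y)\|\ge2\gamma$ for all $y$ and all $i\ne j$.

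Consider the pairs $(y,v')$ with $\|v'\|_\infty\le R$ for which some $i$ satisfies $\|q_i(y)-q'_s(v')\|\ge\gamma$ for all $s$. They form a compact set. By Lemma B.2, the continuous function $\|f_{v'}-f_{v(y)}\|$ is positive on this set. It therefore exceeds some $\varepsilon>0$ there.

Suppose that $C$ is an $\varepsilon$-normal form on $K$ bounded by $R$. Then every row of the matrix
$$\Big(\gamma-\big\|q_i(y)-q'_s\big(C(v(y))\big)\big\|\Big)_+,\qquad i\in[d_m],\ s\in[N_m],$$
is nonzero. By the triangle inequality, each column has at most one nonzero entry. Normalizing the rows gives a continuous map $\tilde Y\to\Delta(d_m,N_m)$.

Since $C$ is invariant, this map is invariant under the first $m-1$ copies of $\Gamma$ and equivariant under the last. Hence the classifying map $Y_m\to B\Gamma$ factors, up to homotopy, through $\Delta(d_m,N_m)/\Gamma$. That complex has dimension $N_m-d_m$. Proposition C.3 forces $N_m-d_m\ge(n-1)k_m$, contradicting (1).

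Finally, a normal form on the compact set $K$ is bounded, so none exists. ∎

*Proof of Corollary 5.3.* Here $\delta_m=(d-1)(d_0+(m-1)d)$. Parts 1 and 2 follow from Theorems 5.1 and 5.2 with $n=d$. For part 3, let $n$ be the largest power of two that is at most $d$. Then $n-1\ge d/3$ and
$$k+(m-1)n\ge d_0+\tfrac34(m-1)n\ge\tfrac38\big(d_0+(m-1)d\big).\qquad ∎$$

## E. Proofs for Section 5.2

### E.1 Proof of Theorem 5.4

We construct $p^2$ pairs of continuous invariant maps $X_{j\theta},Y_{j\theta}:\mathcal V\to\mathcal V$ such that
$$f_v=\sum_{j,\theta\in[p]}\big(f_{X_{j\theta}(v)}-f_{Y_{j\theta}(v)}\big).\tag{4}$$
Running these $2p^2$ networks in parallel and combining their outputs with the indicated signs gives the normal form. As in the frames of Dym et al. (2024), we use several generic orderings, at least one of which has no ties.

**A path to zero.** Let $a_1\ge\dots\ge a_p$ be the absolute values of the entries of $v$. Put $a_{p+1}=0$ and $t_c=a_c-a_{c+1}$. When $t_c>0$, let $u_c$ be the vector that carries the signs of $v$ on its $c$ largest entries in absolute value and is zero elsewhere. The $t_c$ are continuous and invariant. Each $u_c$ is equivariant and locally constant on $\{t_c>0\}$.

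For $s\ge0$, put $v[s]=\sum_c(t_c-s)_+u_c$. Let $s_1\ge\dots\ge s_p$ be the sorted values of the $t_c$, and put $s_{p+1}=0$. Then $v[s_1]=0$ and $v[0]=v$.

**Generic orderings.** For $\theta\in[p]$, give the index $c$ the *score* $2^{c(2p)^\theta}t_c$. Let $\Lambda$ be the largest of these multipliers.

For every $v$, there is a $\theta$ for which no two positive scores have ratio in $[1/2,2]$. Otherwise, choose an offending pair of indices for each $\theta$. These $p$ edges on $p$ vertices contain a cycle, possibly of length two. Summing base-two logarithms around the cycle gives $|\sum_\theta n_\theta(2p)^\theta|\le p$, where $\theta$ ranges over its edges and $1\le|n_\theta|\le p-1$. But the term with largest $\theta$ makes the left side exceed $(2p)^\theta/2\ge p$.

Given $\theta$, list the indices with $t_c>0$ as $c_1,c_2,\dots$ by decreasing score, breaking ties by index. Choose $g\in G$ that minimizes $(gu_{c_1},gu_{c_2},\dots)$ lexicographically, and put $L_\theta(v,s)=g\cdot v[s]$. This vector is well defined, is invariant in $v$, and represents the same function as $v[s]$. Each $gu_{c_i}$ depends only on $u_{c_1},\dots,u_{c_i}$.

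**Continuity.** Let $F_{j\theta}$ be the set of $v$ for which any two distinct indices with $t_c,t_{c'}>s_j/(2\Lambda)$ have score ratio outside $(1/2,2)$. This set is closed and invariant. By the cycle argument, the interiors of $F_{j1},\dots,F_{jp}$ cover $\{s_j>0\}$.

If $s(v)\ge s_{j+1}(v)$ is continuous, then $v\mapsto L_\theta(v,s(v))$ is continuous on $F_{j\theta}$. To see this, fix $v\in F_{j\theta}$ and an index with $t_c>s(v)$. Then $t_c>0$ and $t_c\ge s_j$. Every index $c'$ whose score is at least that of $c$ satisfies $t_{c'}\ge t_c/\Lambda>s_j/(2\Lambda)$. These scores are therefore distinct, so the list up to $c$ and the vector $gu_c$ are constant near $v$. All other terms are bounded vectors multiplied by coefficients that tend to zero at $v$.

**Telescoping.** On $\{s_j>0\}$, choose an invariant partition of unity $(\varphi_{j\theta})_\theta$ with $\varphi_{j\theta}=0$ outside $F_{j\theta}$. For $\theta=0,\dots,p$, define
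$$s_{j\theta}=s_j-(s_j-s_{j+1})(\varphi_{j1}+\dots+\varphi_{j\theta}),$$
and put $s_{j\theta}=0$ where $s_j=0$. These continuous functions decrease from $s_{j0}=s_j$ to $s_{jp}=s_{j+1}$.

On $F_{j\theta}$, put $Y_{j\theta}=L_\theta(v,s_{j,\theta-1})$. Extend this map to a continuous invariant map on $\mathcal V$, using Tietze's theorem and averaging over $G$. Let $X_{j\theta}=L_\theta(v,s_{j\theta})$ on $F_{j\theta}$, and let $X_{j\theta}=Y_{j\theta}$ on the closed set $\{s_{j\theta}=s_{j,\theta-1}\}$. These two closed sets cover $\mathcal V$, and the definitions agree on their intersection. So $X_{j\theta}$ is continuous, and everywhere
$$f_{X_{j\theta}(v)}-f_{Y_{j\theta}(v)}=f_{v[s_{j\theta}]}-f_{v[s_{j,\theta-1}]}.$$
The sum telescopes to $f_v-f_0=f_v$, which proves (4). ∎

### E.2 Proof of Theorem 5.5

Fix a hidden layer $m$ and $\eta>0$. Subdivide the cube $[-R,R]^{p_m}$ of the first $m$ layers barycentrically, at least twice, until the mesh is below $\eta$. The resulting triangulation is $G$-invariant, and the stabilizer $G_\tau$ of a simplex $\tau$ fixes it pointwise.

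Each simplex $\tau$ is a flag in the preceding subdivision. Let $u(\tau)$ be the vertex given by the smallest member of this flag. Its stabilizer contains the stabilizers of all other vertices of $\tau$. Partition $[d_m]$ into the orbits of $G_{u(\tau)}$, which we call *blocks*.

Let $T_\tau$ be the space of row-stochastic $d_m\times N_m$ matrices in which each column is supported in one block. If $\tau'$ is a face of $\tau$, then $T_{\tau'}\subseteq T_\tau$. Averaging the rows within each block deformation retracts the fixed set $T_\tau^{G_\tau}$ onto a copy of $\Delta(b,N_m)$, where $b\le d_m$ is the number of blocks. This fixed set is therefore $(p_m-1)$-connected. Extending over one orbit of simplices at a time gives a continuous equivariant map $B_m$ with $B_m(\tau)\subseteq T_\tau$ for every $\tau$.

Suppress the index $m$, put
$$A_{si}=B_{is}\big/\max\big(\eta,\textstyle\sum_jB_{js}\big),$$
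and define $C$ by (2). This map is continuous and invariant. Its entries are bounded by $R\max_\ell d_\ell$, since the rows of $A$ sum to at most one and the columns of $B$ sum to at most $d_m$.

At $u(\tau)$, the neurons of one block have identical pre-activations. On $\tau$, these pre-activations therefore differ by $o(1)$ as $\eta\to0$, uniformly in the weights and in $x\in\Omega$. If column $s$ of $B$ has sum at least $\eta$, then $(Az_m)_s$ is a convex combination of pre-activations from the block supporting that column. The other columns have total weight at most $N_m\eta$ in each row. Hence $B\sigma(Az_m)-\sigma(z_m)\to0$ uniformly.

Finally,
$$z'_{m+1}-A_{m+1}z_{m+1}=A_{m+1}W_{m+1}\big(B_m\sigma(z'_m)-\sigma(z_m)\big).$$
Since $\sigma$ is uniformly continuous on bounded sets, induction gives $z'_m-A_mz_m\to0$ uniformly in every layer. At $m=M$, a sufficiently small $\eta$ gives error at most $\varepsilon$. ∎
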